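# Sharp bandwidth thresholds for lag-uniform density estimation of strongly mixing processes on Riemannian manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gbaguidi Amoussou, Djibril Moussa, Ogouyandjou and Diop proved strong consistency, at fixed lags, of a recursive kernel estimator of the joint density of $m$ values of a stationary strongly mixing process on a $d$-dimensional manifold. We determine how far consistency can be made uniform in the lags. Let $m\ge2$, $\alpha(k)=O(k^{-a})$ and $h_j^d\sim cj^{-b}$, and let the lagged densities be relatively compact in $L^1$. For strong $L^1$ consistency, uniformly over lags up to $n/2$, the critical value of $b$ is
$$\min\Big\{\frac1m,\ \frac1{(1+\frac1{2a})^{\lfloor m/2\rfloor}-1}\Big\}.$$
For uniformity over lags up to $n^\gamma$, for every $\gamma<1$, it is $\min\{1/m,\,2a/\lfloor m/2\rfloor\}$. Consistency holds below these values. Above them we construct counterexamples that are $\rho$-mixing at the same rate and in which any $m$ observations are independent with a smooth density.

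**Keywords** Riemannian manifolds · Kernel density estimation · Strong mixing · Growing lags · Tuplewise independence

**Mathematics Subject Classification** 60G10 · 62G07 · 62G20 · 62M09

## 1 Introduction

Kernel density estimation on Riemannian manifolds was developed for independent data by Pelletier [15] and by Henry and Rodriguez [12]. Gbaguidi Amoussou et al. [11], extending work of Masry [14], treated strongly mixing processes. Their estimator of the density of $(X_{j+i_1},\dots,X_{j+i_m})$ is defined for all lags $0=i_1<\dots<i_m<n$, but their consistency theorem fixes the lags.

Such estimates are also used to find out which lags matter, as in Hong and White [13]. This calls for control of many lags at once. For sample autocovariances, uniform results go back to An et al. [2], and Xiao and Wu [16] cover all lags below $n$ under physical dependence conditions. On the negative side, Adams and Nobel [1] showed that ergodicity alone does not permit consistent estimation of even the marginal density. None of these results says which bandwidths allow all lagged densities of a strongly mixing process to be estimated together.

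We answer this question for the estimator of [11] and the $L^1$ distance, apart from the critical exponents themselves. Suppose that $m\ge2$, $\alpha(k)=O(k^{-a})$ and $h_j^d\sim cj^{-b}$, and that the lagged densities are relatively compact in $L^1$. Put
$$g=\lfloor m/2\rfloor,\qquad q=1+\frac1{2a},\qquad b_{\rm lin}=\min\Big\{\frac1m,\frac1{q^g-1}\Big\},\qquad b_{\rm sub}=\min\Big\{\frac1m,\frac{2a}g\Big\}.$$
Then $b_{\rm lin}$ is the critical exponent for lags up to $n/2$, and $b_{\rm sub}$ is the critical exponent for lags up to $n^\gamma$ for every $\gamma<1$. Under polynomial absolute regularity it is $1/m$ in both cases.

For fixed $a$, the number $b_{\rm lin}$ is exponentially small in $m$, whereas the hypotheses of [11] allow $b$ of order $1/m$. As a consequence, Theorem 3.6 of [11] cannot be made uniform over lags up to $n/2$, already for $m=4$.

The exponential has a simple source. In our example, a relation among $m$ observations holds for a long time at randomly chosen lags. The past can learn these lags, but the future cannot. Each unknown lag weakens the correlation between past and future, which leaves room for a longer unknown lag next to it.

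Parity constraints and superpositions of independent layers are established tools for building tuplewise independent processes; see Bradley and Pruss [6] and Bradley [5]. We combine them with this hierarchy of hidden lags. The reduction of $L^1$ kernel estimation to cell counts follows Devroye [10].

Section 2 collects the tools. Section 3 proves the consistency theorem and constructs the counterexamples. Section 4 compares the thresholds with the conditions of [11], and Sect. 5 lists what remains open.

## 2 Preliminaries

### 2.1 Kernels on Riemannian manifolds

Let $M$ be a connected complete Riemannian manifold of dimension $d$ with positive injectivity radius. All bandwidths are smaller than this radius. The volume density $\theta_x(y)$ is the density of the Riemannian measure in normal coordinates at $x$. It is symmetric in $x$ and $y$.

Let $K\ge0$ be a Borel function on $\mathbb R_+^m$ that vanishes outside $[0,1]^m$ and satisfies
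$$\int_{(\mathbb R^d)^m}K(|u_1|,\dots,|u_m|)\,d\mathbf u=1.\tag{2.1}$$
For $\mathbf x,\mathbf y\in M^m$ put
$$\mathcal K_h(\mathbf x,\mathbf y)=\frac{K\big(\operatorname{dist}(x_1,y_1)/h,\dots,\operatorname{dist}(x_m,y_m)/h\big)}{h^{md}\,\theta_{x_1}(y_1)\cdots\theta_{x_m}(y_m)} .$$
This is a probability density in each of its two arguments.

**Lemma 2.1**

(i) *Let $D\subset M$ be compact. Then $\|\mathcal K_h(\cdot,\mathbf y)-\mathcal K_{h'}(\cdot,\mathbf y')\|_1\to0$, uniformly in $\mathbf y,\mathbf y'\in D^m$, as $h\to0$, $h'/h\to1$ and $\max_l\operatorname{dist}(y_l,y_l')/h\to0$.*

(ii) *As $h\to0$, $\int\mathcal K_h(\cdot,\mathbf y)\varphi(\mathbf y)\,d\mathbf y\to\varphi$ in $L^1$, uniformly for $\varphi$ in a compact subset of $L^1(M^m)$.*

*Proof* (i) Replacing $K$ by $\tilde K$ changes $\mathcal K_h(\cdot,\mathbf y)$ in $L^1$ by $\int|K-\tilde K|(|u_1|,\dots,|u_m|)\,d\mathbf u$. We may therefore assume that $K$ is continuous. Since $\theta\to1$ uniformly near the diagonal over $D$, the two kernels then differ by $o(h^{-md})$. Their supports have volume $O(h^{md})$.

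(ii) The operators are contractions of $L^1$, and convergence is immediate for continuous $\varphi$ with compact support. □

### 2.2 Mixing processes

Let $(X_j)_{j\in\mathbb Z}$ be strictly stationary and let $\mathcal F_s^t=\sigma(X_j:s\le j\le t)$. We write $\alpha(k)$, $\beta(k)$ and $\rho(k)$ for the strong mixing, absolute regularity and maximal correlation coefficients between $\mathcal F_{-\infty}^0$ and $\mathcal F_k^\infty$. They are invariant under time reversal, and $\alpha\le\min(\beta,\rho)$; see [4].

We use three known results.

* **Covariance inequality** [9]. If $U,V$ are bounded, take values in a Hilbert space, and are measurable for $\mathcal A,\mathcal B$ respectively, then $|\mathbb E\langle U,V\rangle-\langle\mathbb EU,\mathbb EV\rangle|\le C\alpha(\mathcal A,\mathcal B)\|U\|_\infty\|V\|_\infty$, with $C$ absolute. By duality,
$$\mathbb E\|\mathbb E[V|\mathcal A]-\mathbb EV\|\le C\alpha(\mathcal A,\mathcal B)\|V\|_\infty.\tag{2.2}$$

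* **Burkholder's inequality** [7]. For martingale differences $\xi_t$ in a Hilbert space and $p\ge2$,
$$\Big\|\sum_t\xi_t\Big\|_{L^p}\le C_p\Big(\sum_t\|\xi_t\|_{L^p}^2\Big)^{1/2}.\tag{2.3}$$

* **Csáki–Fischer theorem** [4, 8]. If the $\sigma$-fields $\mathcal A_t\vee\mathcal B_t$, $t\ge1$, are independent, then
$$\rho\Big(\bigvee_t\mathcal A_t,\bigvee_t\mathcal B_t\Big)=\sup_t\rho(\mathcal A_t,\mathcal B_t).\tag{2.4}$$

### 2.3 A decomposition of vector sums

The next lemma replaces a union bound over lags, which slow mixing does not permit.

**Lemma 2.2** *Suppose that $\alpha(k)\le C_0k^{-a}$. Fix $p\ge2$ and $\mu,\eta>0$. Let $(E,\|\cdot\|)$ be a finite $\ell^p$-sum of finite-dimensional Hilbert spaces, and let $|\cdot|$ be another norm on $E$.*

*Let $\ell\ge n^\mu$ and $R\le n$. For $0\le t<R$, let $V_t$ be an $\mathcal F_{t\ell+1}^{(t+2)\ell}$-measurable element of $E$ with $\|V_t\|\le\sigma$ and $|V_t|\le\tau$. Then*
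$$\sum_t(V_t-\mathbb EV_t)=U+W,\qquad\|U\|\le Cn^\eta\sqrt R\,\sigma,\qquad\mathbb E|W|\le Cn^{-\epsilon}R\tau,$$
*where $C,\epsilon>0$ depend only on $a,C_0,p,\mu,\eta$.*

*Proof* Put $\mathcal G_t=\mathcal F_{-\infty}^{(t-1)\ell}$, and consider the map $V\mapsto\mathbb E[V|\mathcal G_t]-\mathbb EV$ on $\mathcal F_{t\ell+1}^\infty$-measurable vectors. By (2.2), it has norm at most $C\alpha(\ell)^{1/2}$ from $L^\infty(\ell^2)$ to $L^2(\ell^2)$. It has norm at most $2$ on $L^\infty(\ell^\infty)$. The Riesz–Thorin theorem for mixed norms [3] gives
$$\|\mathbb E[V_t|\mathcal G_t]-\mathbb EV_t\|_{L^p(E)}\le Cn^{-a\mu/p}\sigma .$$

Along each residue class of $t$ modulo $3$, the vectors $V_t-\mathbb E[V_t|\mathcal G_t]$ are martingale differences. Apply (2.3) in each Hilbert summand, and then Hölder's inequality in $t$. With $R_0=\lceil n^{2a\mu/p}\rceil$ and $R'=\min(R,R_0)$, we find that any sum $T$ of at most $R'$ consecutive terms $V_t-\mathbb EV_t$ satisfies
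$$\|T\|_{L^p(E)}\le C\sqrt{R'}\,\sigma .$$

Split the whole sum into $\lceil R/R'\rceil$ consecutive sums $T_t$ of $R'$ terms, the last possibly shorter. Put $V_t'=T_t\mathbf 1\{\|T_t\|\le n^\eta\sqrt{R'}\sigma\}$. Since $\mathbb ET_t=0$, Markov's inequality gives
$$\mathbb E\Big|\sum_t(V_t-\mathbb EV_t)-\sum_t(V_t'-\mathbb EV_t')\Big|\le Cn^{-p\eta}R\tau .$$
The $V'_t$ satisfy the hypotheses with $(\ell,\sigma,\tau)$ replaced by $(R'\ell,\ n^\eta\sqrt{R'}\sigma,\ 2R'\tau)$. This operation multiplies $\sqrt R\sigma$ by at most $2n^\eta$ and $R\tau$ by at most $4$.

After at most $k_0=\lceil p/(2a\mu)\rceil$ repetitions, one term is left. Take its centered version as $U$. Running the argument with $\eta/k_0$ in place of $\eta$ proves the lemma. □

## 3 Main results

### 3.1 The estimator and the assumptions

A *pattern* is a vector $\mathbf i$ of integers $0=i_1<\dots<i_m$. Put $\mathbf X_j(\mathbf i)=(X_{j+i_1},\dots,X_{j+i_m})$, and denote its density by $f(\cdot;\mathbf i)$. The estimator of [11] is
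$$\hat f_n(\mathbf x;\mathbf i)=\frac1{n-i_m}\sum_{j=1}^{n-i_m}\mathcal K_{h_j}\big(\mathbf x,\mathbf X_j(\mathbf i)\big).$$
We study its largest error over lags up to $\Lambda$,
$$\mathcal E_n(\Lambda)=\max_{i_m\le\Lambda}\|\hat f_n(\cdot;\mathbf i)-f(\cdot;\mathbf i)\|_1 ,$$
under the following assumptions.

**H1** $M$ and $K$ are as in Sect. 2.1.

**H2** $h_j^d\sim cj^{-b}$ for some $b,c>0$.

**H3** The densities $f(\cdot;\mathbf i)$ exist and form a relatively compact subset of $L^1(M^m)$.

Assumption H3 is used only for the bias. It holds if the densities are equicontinuous, by the Arzelà–Ascoli theorem and the tightness provided by their common marginals.

The number $q=1+1/(2a)$ enters both halves of the argument through the identity
$$2a(q^r-1)=r+\sum_{l=1}^{r-1}(q^l-1).\tag{3.1}$$

### 3.2 Strong consistency uniformly in the lags

Let $\mathcal P$ be a partition of $M$ into $N$ Borel cells. For finite $J\subset\mathbb Z$, let $S_J(\mathbf i)\in\mathbb R^{\mathcal P^m}$ count the visits of $\mathbf X_j(\mathbf i)$, $j\in J$, to the product cells. Put
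$$\Delta(\mathbf i;n,L,\mathcal P)=\frac1{nL}\sum_{|u|\le n}\big\|S_{(u,u+L]}(\mathbf i)-\mathbb ES_{(u,u+L]}(\mathbf i)\big\|_1 .$$
We treat three settings together. All maxima in the table are over patterns with $i_m\le n$.

| Setting | Hypothesis | Meaning of $\mathbb E^*$ | $\lambda_r$ |
|---|---|---|---|
| A | $\alpha(k)\le C_0k^{-a}$ | $\mathbb E\max_{\mathbf i}$ | $q^r-1$ |
| B | $\alpha(k)\le C_0k^{-a}$ | $\max_{\mathbf i}\mathbb E$ | $r/(2a)$ |
| C | $\beta(k)\le C_0k^{-a}$ | $\mathbb E\max_{\mathbf i}$ | $r$ |

**Proposition 3.1** *In any of these settings, let $m\ge1$, $g=\lfloor m/2\rfloor$ and $0<\mu<1$. Let $b\ge0$ satisfy $mb<1$ and $\lambda_gb<1$. There are $C,\epsilon>0$, depending only on $a,C_0,m,b,\mu$, such that*
$$\mathbb E^*\Delta(\mathbf i;n,L,\mathcal P)\le Cn^{-\epsilon}\qquad\text{whenever } n^\mu\le L\le n\text{ and }N\le L^b .$$

*Proof* We use induction on $m$ and, for given $m$, increase $b$ in small steps. Fix an admissible exponent $b_0$. Choose $c>b_0$ and $\vartheta$ with $c\lambda_g<\vartheta<1$, and put
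$$\delta=(1-\vartheta)(1-mb_0)/2 .$$
The assertion is trivial for $b=0$. It suffices to deduce it for $b$ from its validity for $b'$ and all $\mu$, when $b'\le b\le\min(b_0,b'+\delta/m)$. Since $\Delta\le6$, we may take $n$ large.

Write $J=(u,u+L]$. Call a family of variables $Y_J(\mathbf i)\ge0$ *negligible* if
$$\mathbb E^*\Big[\frac1{nL}\sum_{|u|\le n}Y_J(\mathbf i)\Big]\le Cn^{-\epsilon}$$
for some $C,\epsilon>0$. If $Y$ is negligible, so is $\mathbb EY$. There are at most $n^m$ patterns, so $Y$ is also negligible if, for some $\epsilon>0$, we have $\|Y_J(\mathbf i)\|_{L^p}\le C_pL^{1-\epsilon}$ for every $p\ge 2$.

**Step 1: Truncation of the counts.** Put $L_1=\lfloor L^\vartheta\rfloor$. Merge the cells of $\mathcal P$ into a partition $\mathcal P'$ with at most $L_1^{b'}$ cells, each containing at most $CL^{b-\vartheta b'}$ original cells. For $\mathbf z\in\mathcal P^m$, let $s(\mathbf z)$ be $L_1$ times the probability that $\mathbf X_0(\mathbf i)$ lies in the coarse product cell containing $\mathbf z$. Then
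$$\sum_{\mathbf z}s(\mathbf z)\le CL^{\vartheta+m(b-\vartheta b')}\le CL^{1-\delta}.$$
Omit the cells with $s(\mathbf z)=0$, which are almost surely not visited. Define a Hilbert norm by $\|V\|_{\mathbf i}^2=\sum_{\mathbf z}V(\mathbf z)^2/s(\mathbf z)$. For an interval $I$ put
$$V_I=\min(S_I,s),\qquad w_I=\|S_I-V_I\|_1=\sum_{\mathbf z}(S_I(\mathbf z)-s(\mathbf z))_+ .$$
For every vector $V$ and every interval $I$,
$$\|V\|_1\le CL^{(1-\delta)/2}\|V\|_{\mathbf i},\qquad\|V_I\|_{\mathbf i}^2\le|I|.\tag{3.2}$$

The function $x\mapsto(x-s)_+$ is superadditive on $\mathbb R_+$. Hence $w_I$ is superadditive in $I$. For the same reason, when $|I|=L_1$ it is at most the $\ell^1$ distance between the coarse count vector and its mean.

Let $(I_t)$ be any partition of $\mathbb Z$ into intervals of length $\ell\le L_1/2$, possibly depending on $\mathbf i$. Each $I_t$ meets at most $2L$ intervals of length $L$, and it lies in at least $L_1/2$ intervals of length $L_1$. Therefore
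$$\frac1{nL}\sum_{|u|\le n}\sum_tw_{J\cap I_t}\le\frac4{nL_1}\sum_{|u|\le4n}w_{(u,u+L_1]}\le16\,\Delta(\mathbf i;4n,L_1,\mathcal P').\tag{3.3}$$
By the assertion for $b'$, the sum $\sum_tw_{J\cap I_t}$ is negligible.

**Step 2: Patterns with a long gap near the end.** Put $\Lambda_r=L^{c\lambda_r}$, and let $e_l=i_{m+1-l}-i_{m-l}$ be the gaps counted from the end. Fix $1\le r\le g$, and consider the patterns with
$$e_l\le3\Lambda_l\quad(l<r),\qquad e_r>3\Lambda_r .$$
Put $\ell=\lceil\Lambda_r\rceil$. For large $n$ we have $e_1+\dots+e_{r-1}\le\ell\le L_1/2$ and $e_r\ge2\ell$. Set
$$I_t=\{j:\ t\ell<j+i_{m-r+1}\le(t+1)\ell\},\qquad\mathcal G_t=\mathcal F_{-\infty}^{(t-1)\ell},\qquad\mathbb E_t=\mathbb E[\,\cdot\,|\mathcal G_t].$$
For $j\in I_t$, the first $m-r$ coordinates of $\mathbf X_j(\mathbf i)$ are $\mathcal G_t$-measurable, and the whole vector is $\mathcal G_{t+3}$-measurable.

Write $V_t=V_{J\cap I_t}$ and $w_t=w_{J\cap I_t}$. Then
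$$\Big\|S_J-\sum_t\mathbb E_tS_{J\cap I_t}\Big\|_1\le\Big\|\sum_t(V_t-\mathbb E_tV_t)\Big\|_1+\Big|\sum_t(w_t-\mathbb E_tw_t)\Big|+2\sum_tw_t .\tag{3.4}$$
Apply (2.3) along residue classes modulo $3$, and use (3.2). The first two terms on the right have $L^p$ norms at most $C_pL^{1-\delta/2}$ and $C_p\sqrt{L\ell}$. Thus (3.4) is negligible.

Let $\mathbf e=(e_1,\dots,e_{r-1})$, and let $\pi_{\mathbf e}$ be the law on $\mathcal P^r$ of the last $r$ coordinates. Suppose that the first of these coordinates has time index $v\in(t\ell,(t+1)\ell]$. Let $\kappa_v(\mathbf e)$ be the $\ell^1$ distance between their conditional law given $\mathcal G_t$ and $\pi_{\mathbf e}$.

In setting A, apply (2.2) to the vector of indicators indexed by all pairs consisting of a gap vector $\mathbf e$ and a cell of $\mathcal P^r$. Its squared Euclidean norm is at most $\prod_{l<r}3\Lambda_l$. By the Cauchy–Schwarz inequality and (3.1),
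$$\mathbb E\max_{\mathbf e}\kappa_v(\mathbf e)\le CN^{r/2}\Lambda_r^{-a}\prod_{l<r}\Lambda_l^{1/2}\le CL^{r(b-c)/2}.$$
In setting B, the same argument for a single $\mathbf e$ gives
$$\mathbb E\kappa_v(\mathbf e)\le CN^{r/2}\Lambda_r^{-a}\le CL^{r(b-c)/2}.$$
In setting C, we have $\mathbb E\max_{\mathbf e}\kappa_v(\mathbf e)\le2\beta(\ell)$.

Only indices $|v|\le3n$ occur, each in at most $L$ of the intervals $J$. So $\sum_{j\in J}\kappa_{j+i_{m-r+1}}(\mathbf e)$ is negligible in every setting. Together with (3.4), this shows that
$$Y_J=\|S_J(\mathbf i)-S_J(\mathbf i')\otimes\pi_{\mathbf e}\|_1,\qquad\mathbf i'=(i_1,\dots,i_{m-r}),$$
is negligible. Finally,
$$\|S_J(\mathbf i)-\mathbb ES_J(\mathbf i)\|_1\le Y_J+\mathbb EY_J+\|S_J(\mathbf i')-\mathbb ES_J(\mathbf i')\|_1,$$
and the last term is negligible by induction on $m$.

**Step 3: Patterns with a long gap near the beginning.** Apply Step 2 to the reversed process and the reversed pattern. Reversal replaces $u$ by $-u-L-i_m-1$, so it is enough to use $4n$ in place of $n$.

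**Step 4: The remaining patterns.** Their first $g$ gaps and last $g$ gaps are at most $3\Lambda_g$. Since $2g\ge m-1$, it follows that $i_m\le\ell:=\lfloor L_1/2\rfloor$.

Take $I_t=(t\ell,(t+1)\ell]$. For each $J$, apply Lemma 2.2 to the vectors $(V_{J\cap I_t}(\mathbf i))_{\mathbf i}$. Use the $\ell^p$-sum of the norms $\|\cdot\|_{\mathbf i}$, and take $\max_{\mathbf i}\|\cdot\|_1$ as the second norm. We may take $R\le3L/\ell$, $\sigma=n^{m/p}\sqrt\ell$ and $\tau=\ell$. By (3.2),
$$\mathbb E\max_{\mathbf i}\Big\|\sum_t(V_{J\cap I_t}-\mathbb EV_{J\cap I_t})\Big\|_1\le Cn^{\eta+m/p}L^{1-\delta/2}+CLn^{-\epsilon}.$$
Choose $\eta$ and $p$ with $\eta+m/p<\mu\delta/4$. The truncation error and its expectation are negligible by (3.3). This completes the induction. □

**Theorem 3.2** *Let H1–H3 hold, let $m\ge2$, and let $(X_j)$ be stationary with $\alpha(k)=O(k^{-a})$ for some $a>0$.*

(i) *If $b<b_{\rm lin}$, then $\mathcal E_n(n/2)\to0$ almost surely.*

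(ii) *If $b<b_{\rm sub}$, then $\mathcal E_n(n^\gamma)\to0$ almost surely for every $\gamma\in(0,1)$.*

(iii) *If $\beta(k)=O(k^{-a})$ and $b<1/m$, then $\mathcal E_n(n/2)\to0$ almost surely.*

*Proof* Choose $b<b_1<b_2$ below the relevant threshold. Choose $\mu<1$ with $\mu b_2>b_1$, and with $\mu>\gamma$ in case (ii). Fix a compact set $D\subset M$.

For $\nu$ a power of $2$, put $L=\lceil\nu^\mu\rceil$. Let $\mathcal P$ consist of $M\setminus D$ and of $O(\nu^{b_1})$ cells of diameter at most $\nu^{-b_1/d}$ that partition $D$. For large $\nu$ it has at most $L^{b_2}$ cells. Write $\Delta(\mathbf i)=\Delta(\mathbf i;\nu,L,\mathcal P)$.

**Step 1: Cell counts.** We claim that
$$\mathbb E\max_{\mathbf i}\Delta(\mathbf i)\le C\nu^{-\epsilon},\tag{3.5}$$
where the maximum is over $i_m\le\nu$ in cases (i) and (iii), and over $i_m\le\nu^\gamma$ in case (ii). In cases (i) and (iii), this is Proposition 3.1 in settings A and C.

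In case (ii), setting B gives $\max_{\mathbf i}\mathbb E\Delta(\mathbf i)\le C\nu^{-\epsilon}$. Group the indices $u$ in the definition of $\Delta$ into intervals $(t\ell,(t+1)\ell]$ with $\ell=2L$. This gives
$$\Delta(\mathbf i)=\frac L\nu\sum_tV_t(\mathbf i),$$
with $O(\nu/L)$ terms in $[0,4]$. Since $i_m\le L$, the term $V_t$ is $\mathcal F_{t\ell+1}^{(t+2)\ell}$-measurable. Lemma 2.2, with the $\ell^p$ and maximum norms over $\mathbf i$, gives
$$\mathbb E\max_{\mathbf i}|\Delta(\mathbf i)-\mathbb E\Delta(\mathbf i)|\le C\nu^{\eta+m/p}(L/\nu)^{1/2}+C\nu^{-\epsilon}.$$
Taking $\eta+m/p<(1-\mu)/4$ proves (3.5). By the Borel–Cantelli lemma, $\max_{\mathbf i}\Delta(\mathbf i)\to0$ almost surely.

**Step 2: Kernels.** Let $\nu/2<n\le\nu$ and $n'=n-i_m\ge n/2$. Let $Y_j$ be $\mathcal K_{h_j}(\cdot,\mathbf X_j(\mathbf i))$ minus its expectation. Up to $O(\sqrt{\nu L})$ in $L^1$, the sum $\sum_{j\le n'}Y_j$ equals
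$$\frac1L\sum_{\sqrt{\nu L}\le u\le n'-L}\ \sum_{j\in(u,u+L]}Y_j .$$
In the inner sum, replace $h_j$ by $h_u$, and replace $\mathbf X_j(\mathbf i)$ by a fixed point of its product cell. By H2 and Lemma 2.1(i), this changes the kernel by a uniform $o(1)$ in $L^1$ when $\mathbf X_j(\mathbf i)\in D^m$. Otherwise it changes it by at most $2$.

The new inner sum has norm at most $\|S_{(u,u+L]}-\mathbb ES_{(u,u+L]}\|_1$. Hence, uniformly in $\mathbf i$,
$$\|\hat f_n-\mathbb E\hat f_n\|_1\le4\Delta(\mathbf i)+\frac{4m}n\sum_{j=1}^n\mathbf 1\{X_j\notin D\}+2m\,\mathbb P(X_0\notin D)+o(1).$$
Apply the ergodic theorem, and let $D$ increase to $M$ along a sequence. The bias tends to zero uniformly in $\mathbf i$ by H3 and Lemma 2.1(ii). □

### 3.3 Counterexamples above the thresholds

We first construct a stationary process $(Z_v)$ with finitely many values, called a *layer*. Let $m\ge2$. The parameters are:

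* an integer $T\ge1$;
* integers $1\le\Lambda_1\le\dots\le\Lambda_{g-1}$ with sum at most $T$, together with $\Lambda_0=0$;
* a power $Q\ge2$ of $2$, and $N=Q^B$ with $B\ge1$.

The alphabet is $\mathbb F_Q^B\times\mathbb F_Q$. For letters $z_l=(y_l,\zeta_l)$ put
$$\Phi(z_1,\dots,z_m)=\sum_{l=1}^m\zeta_l+\sum_{l=1}^g\langle y_l,y_{m+1-l}\rangle\in\mathbb F_Q .$$
Under the uniform law on a level set of $\Phi$, any $m-1$ letters are independent and uniform.

Give every $u\in\mathbb Z$ a *mark*, uniform on $[0,1]$, a *role*, uniform on $\{1,\dots,m\}$, and a *label* $(\mathbf i^u,\varepsilon_u)$. Here $\varepsilon_u$ is uniform on $\mathbb F_Q$, and the pattern $\mathbf i^u$ is chosen as follows:

* $i_1=0$ and $i_m=6T$, and $i_{g+1}=3T$ if $m$ is odd;
* for $l<g$, the $l$th gap from the beginning and the $l$th gap from the end are uniform on $\{1,\dots,\Lambda_l\}$.

All these choices are independent.

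Call $u$ an *anchor* if its mark is the largest in $[u-2T,u+2T]$. A *link* of the anchor $u$ is a tuple of sites
$$(j+i_1^u,\dots,j+i_m^u),\qquad u<j\le u+T,$$
whose roles are $1,\dots,m$ in this order.

Let $D_u$ be the set of sites $v$ such that $v-u$ belongs to

* $(0,2T]$, if the role of $v$ is at most $g$;
* $(5T,7T]$, if the role of $v$ exceeds $m-g$;
* $(3T,4T]$, if $m$ is odd and $v$ has the middle role.

All links of $u$ lie in $D_u$. Anchors are more than $2T$ apart, so their sets $D_u$ are disjoint. Within one anchor, a site and its role determine $j$. Hence all links are pairwise disjoint.

Given the marks, roles and labels, draw the letters of each link of $u$ uniformly from $\{\Phi=\varepsilon_u\}$. Draw every other letter uniformly. Make these draws independently. This defines the stationary layer $(Z_v)$.

**Lemma 3.3** *Any $m$ terms of a layer are independent and uniform. Moreover, $\rho(k)=0$ for $k\ge7T$, and*
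$$\rho(k)^2\le\frac1{N^r\Lambda_1\cdots\Lambda_{r-1}}\qquad\text{if }1\le r\le g\text{ and }k>\Lambda_{r-1}.\tag{3.6}$$

*Proof* Condition on the marks, roles and patterns. If $m$ sites do not form a link, their letters are independent and uniform. If they form a link of $u$, the same holds after averaging over $\varepsilon_u$. This proves the first assertion.

Call the sites $v\le0$ the *past* and the sites $v\ge k$ the *future*.

**Step 1: Reduction to one anchor.** Let $\mathcal H$ be generated by the marks and roles. Given $\mathcal H$, the law of the past letters is affected only by links that lie entirely in the past. Their anchors satisfy $u<-6T$. So this law depends only on roles in the past and on marks at sites below $-4T$.

Likewise, the conditional law of the future letters depends only on roles in the future and on marks at sites above $-3T$. Thus, for square-integrable functions $F$ of the past letters and $G$ of the future letters, $\mathbb E[F|\mathcal H]$ and $\mathbb E[G|\mathcal H]$ are independent. It is therefore enough to bound the maximal correlation conditionally on $\mathcal H$.

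Fix $\mathcal H$. The families $(Z_v)_{v\in D_u}$, for anchors $u$, and the remaining single letters are independent. By (2.4), we need only consider the past and future parts of one set $D_u$. If $k\ge7T$, one of these parts is empty.

Either $u+2T\le0$ or $u+5T\ge0$. In the first case, no link of $u$ has any of its first $g$ sites in the future. In the second, none has any of its last $g$ sites in the past. The function $\Phi$ and the law of the pattern are symmetric under reversal, so we treat the first case only.

**Step 2: One link.** Split a link into its first $m-r'$ and last $r'$ sites, where $1\le r'<m$. Given the label, its density is $\sum_\chi\chi(\Phi-\varepsilon_u)$, the sum being over the additive characters of $\mathbb F_Q$. Conditional expectation from the last part to the first is therefore $\Pi+\Theta$. Here $\Pi$ is expectation and $\Theta=\sum_{\chi\ne1}\Theta_\chi$, where $\Theta_\chi$ has kernel $\chi(\Phi-\varepsilon_u)$.

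The factors $\chi(\zeta_l)$ have three consequences. The operator $\Theta$ annihilates every function that does not depend on all $r'$ sites. Its range consists of centered functions. The operators $\Theta_\chi$ are supported on mutually orthogonal subspaces and have mutually orthogonal ranges.

By orthogonality of characters, the kernel $\chi(\langle y,y'\rangle)$ has operator norm $N^{-1/2}$ for the uniform probability measure. The split separates $\min(r',m-r')$ of the pairs $(l,m+1-l)$. Hence
$$\|\Theta\|\le N^{-\min(r',m-r')/2}.\tag{3.7}$$

**Step 3: Averaging over the hidden lags.** No link of $u$ lies entirely in the future. So the future letters in $D_u$ are independent and uniform, whatever the label is.

Let $G$ be a centered function of these letters, with Hoeffding decomposition $G=\sum_{A\ne\emptyset}G_A$. Here $G_A$ depends only on the sites in $A$ and is centered in each of them. This orthogonal decomposition does not depend on the label.

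Given the label, call a link *crossing* if it has sites in the past and in the future, and none in $(0,k)$. Such a link is split at a gap of length at least $k>\Lambda_{r-1}$. Its future part therefore has between $r$ and $m-g$ sites, and (3.7) gives $\|\Theta\|\le N^{-r/2}$.

Conditional expectation given the label and the past letters acts as $\Pi+\Theta$ on each crossing link, and as expectation on all other future sites. It annihilates $G_A$ unless $A$ is a union of future parts of crossing links. In that case, say that the label *fits* $A$.

If the label fits $A$, the image of $G_A$ is obtained by applying $\Theta$ on each link involved. It has norm at most $N^{-r/2}\|G_A\|_2$. The images for different $A$ are orthogonal, because each is centered in the past part of every link involved. Consequently,
$$\big\|\mathbb E[G\,|\,\text{past},\text{label}]\big\|_2^2\le N^{-r}\sum_{A\neq\emptyset}\mathbb P(\text{the label fits }A)\,\|G_A\|_2^2 .$$

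Suppose that the label fits $A$. For each of the last $r$ roles, the largest site of $A$ with that role belongs to the latest link involved. So $A$ determines the last $r-1$ gaps of the pattern. The probability of fitting $A$ is thus at most $(\Lambda_1\cdots\Lambda_{r-1})^{-1}$, which proves (3.6). □

**Theorem 3.4** *Let H1 hold, let $m\ge2$ and $a>0$, and put $c_m=m^{-m}/80$. There is a smooth compactly supported density $f$ on $M$ such that, in each case below, some stationary process has the stated properties and any $m$ of its terms are independent with density $f$. In particular, H3 holds for this process.*

(i) *If H2 holds with $b>b_{\rm lin}$: $\rho(k)\le(7/k)^a$ for all $k\ge1$, and $\limsup_n\mathcal E_n(n/2)\ge c_m$ almost surely.*

(ii) *If H2 holds with $b>b_{\rm sub}$: $\rho(k)\le(7/k)^a$ for all $k\ge1$, and $\limsup_n\mathcal E_n(n^\gamma)\ge c_m$ almost surely, for some $\gamma<1$.*

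(iii) *If $(h_j)$ is any bandwidth sequence tending to $0$: $\rho(k)\to0$, and $\limsup_n\mathcal E_n(n/2)\ge c_m$ almost surely.*

*Proof* Take a chart $\psi$ whose image contains $[0,1]^d$. Take a smooth distribution function $F$ whose derivative is positive exactly on $(0,1)$. The map $\Gamma=(F,\dots,F)\circ\psi$ is a diffeomorphism from $O=\psi^{-1}((0,1)^d)$ onto $(0,1)^d$, and it is Lipschitz near $\overline O$. Let $f$ be the density of $\Gamma^{-1}(U)$ for $U$ uniform. It is smooth and compactly supported.

If $b>1/m$ in (i) or (ii), independent observations suffice. Indeed, for a fixed pattern and large $n$, the terms with $j>n/4$ put mass at least $1/2$ on a set of $f^{\otimes m}$-measure $O(n^{1-mb})$. We may thus assume that $b>b_0$, where $b_0=1/(q^g-1)$ in (i) and $b_0=2a/g$ in (ii).

**Step 1: Choice of the layers.** In cases (i) and (ii), choose $\eta>0$ with $b_0+4\eta<b$. Take independent layers indexed by $t\ge t_0$, with $t_0$ large and $T=T_t=2^{t!}$. Let $Q$ be the power of $2$ in $[T^{2\eta},2T^{2\eta})$. Let $N$ be the smallest power of $Q$ with $N\ge T^{b_0}$. Then $NQ\le4T^{b_0+4\eta}$.

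In case (i), take $\Lambda_l=\lceil T^{b_0(q^l-1)}\rceil$ and $n_t=14T$. For $k<7T$, let $r\le g$ be the largest index with $k>\Lambda_{r-1}$. Then $k\le7T^{b_0(q^r-1)}$. By (3.6) and (3.1), the layer satisfies
$$\rho(k)^2\le T^{-2ab_0(q^r-1)}\le(7/k)^{2a}.$$

In case (ii), take all $\Lambda_l=1$ for $1\le l<g$, $n_t=\lceil T^{1+\eta}\rceil$ and $\gamma\in(1/(1+\eta),1)$. For $2\le k<7T$, inequality (3.6) gives $\rho(k)^2\le N^{-g}\le(7/k)^{2a}$. For $k=1$ the required bound is trivial.

Let $\Sigma_t=\sum_{t_0\le t'\le t}\log_2(N_{t'}Q_{t'})$ be the number of bits per site in the layers up to $t$, and put $\bar h_t=\sup_{j\ge T_t}h_j$. In both cases $2^{\Sigma_t}\le T_t^{b_0+4\eta+o(1)}$, so
$$\sum_t2^{\Sigma_t/d}\,\bar h_t<\infty.\tag{3.8}$$

In case (iii), take $\Lambda_l=1$ for $1\le l<g$, $N_t=Q_t=2^t$ and $n_t=14T_t$, with $T_t$ increasing fast enough for (3.8) to hold. Layer $t$ has $\rho(k)\le2^{-t/2}\mathbf 1\{k<7T_t\}$.

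**Step 2: The process.** At each site $v$, concatenate the bits of all layers. Distribute them cyclically among $d$ binary expansions to obtain a uniform point $U_v\in(0,1)^d$. Put $X_v=\Gamma^{-1}(U_v)$.

This process is stationary. By Lemma 3.3, any $m$ of its terms are independent with density $f$. By (2.4), it has the asserted mixing property.

**Step 3: Many links share one pattern.** Consider layer $t$, and write $n=n_t\ge14T$. A given site starts a link with probability $m^{-m}T/(4T+1)$. The number of links starting in $(T,n-6T]$ is at most $n$, and its mean is at least $m^{-m}n/10$. It is therefore at least $m^{-m}n/20$ with probability at least $m^{-m}/20$. The layers are independent, so almost surely this happens for infinitely many $t$.

In cases (i) and (iii), these links belong to at most four anchors. In case (ii), they all have the same pattern. Hence, for infinitely many $t$, at least $c_mn$ of them share one pattern $\mathbf i$. Its largest lag is $6T$, which is at most $n/2$, and at most $n^\gamma$ in case (ii) when $t$ is large.

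**Step 4: These links mislead the estimator.** The layer-$t$ letter of a point $x\in O$ is a function $z(x)$ of the dyadic cube of side $2^{-\lceil\Sigma_t/d\rceil}$ that contains $\Gamma(x)$. Put
$$A_t=\big\{\mathbf x\in O^m:\ \Phi(z(x_1),\dots,z(x_m))=\varepsilon_u\text{ for some anchor }u\in(0,n)\big\}.$$
In every realization,
$$\int_{A_t}f^{\otimes m}\le\frac n{TQ}\longrightarrow0 .$$

Call a site $v$ *bad* if $\Gamma$ does not map the closed ball of radius $\bar h_t$ about $X_v$ into the interior of one such cube. Since $\Gamma$ is Lipschitz, this has probability $O(2^{\Sigma_t/d}\bar h_t)$. By (3.8), the proportion of bad sites in $[1,n_t]$ tends to zero almost surely.

Each link from Step 3 that has no bad site contributes to $\hat f_n(\cdot;\mathbf i)$ a kernel supported in $A_t$. Links are disjoint, so each bad site spoils at most one of them. Thus, along infinitely many $t$,
$$\int_{A_t}\big(\hat f_n(\cdot;\mathbf i)-f^{\otimes m}\big)\ge c_m-o(1).$$
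This proves all three assertions. □

The failure also occurs in the almost everywhere sense used in [11].

**Corollary 3.5** *For the processes of Theorem 3.4(i) and (iii), almost surely there is a set of positive volume in $M^m$ on which*
$$\max_{i_m\le n/2}|\hat f_n(\mathbf x;\mathbf i)-f(\mathbf x;\mathbf i)|\not\to0 .$$

*Proof* Denote this maximum by $G_n(\mathbf x)$. Since $\hat f_n$ is a probability density,
$$\mathcal E_n(n/2)=2\max_{\mathbf i}\int(f^{\otimes m}-\hat f_n(\cdot;\mathbf i))_+\le2\int\min(f^{\otimes m},G_n).$$
If $G_n\to0$ almost everywhere, dominated convergence contradicts Theorem 3.4. □

## 4 Numerical comparison of the thresholds

Take a bounded kernel and a manifold covered by [11], such as the Poincaré disk. Suppose that H2 holds and $\alpha(k)=O(k^{-a})$. Conditions (3.7) and (3.8) of [11] are then satisfied if, for some $r>2$,
$$2mb(1-1/r)<\min\{1,\ a(1-2/r)\}.$$
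Choose $r=2a/(a-1)$ when $a>1$, and $r$ large when $a\le1$. This shows that Theorem 3.6 of [11] applies whenever
$$b<b_{\rm fix}:=\frac1m\min\Big\{\frac a2,\frac a{a+1}\Big\}.$$

**Table 1** Values of the three exponents, computed from their formulas

| $a$ | $m$ | $b_{\rm fix}$ | $b_{\rm sub}$ | $b_{\rm lin}$ |
|---|---|---|---|---|
| $1/32$ | 2 | $1/128$ | $1/16$ | $1/16$ |
| $1/32$ | 4 | $1/256$ | $1/32$ | $1/288$ |
| $1/2$ | 6 | $1/24$ | $1/6$ | $1/7$ |
| $1/2$ | 12 | $1/48$ | $1/12$ | $1/63$ |
| $1/2$ | 20 | $1/80$ | $1/20$ | $1/1023$ |
| $2$ | 60 | $1/90$ | $1/60$ | $\approx1/807$ |

We always have $b_{\rm fix}<b_{\rm sub}$. Under H3, the bandwidths with $b<b_{\rm fix}$ therefore give $L^1$ consistency uniformly over lags up to $n^\gamma$, for every $\gamma<1$.

On the other hand, $b_{\rm lin}<b_{\rm fix}$ for every $a$ once $m$ is large, and for $m=4$ when $a<1/28$. For $b$ between these two values, the process of Theorem 3.4(i) satisfies all hypotheses of [11, Theorem 3.6]. The estimator then converges almost everywhere for each fixed pattern, but by Corollary 3.5 it does not do so uniformly over lags up to $n/2$.

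## 5 Conclusion and perspectives

Under polynomial strong mixing, we have found the critical bandwidth exponents for lag-uniform strong $L^1$ consistency of the estimator of [11]. Allowing lags proportional to the sample size makes the critical exponent exponentially small in $m$. This loss does not occur under polynomial absolute regularity. Without a mixing rate, no bandwidth sequence tending to zero works uniformly over lags up to $n/2$ for all strongly mixing processes, even for pairs.

We have not treated the boundary values $b=b_{\rm lin}$ and $b=b_{\rm sub}$. The critical exponent for one prescribed $\gamma<1$, the exact rates below the thresholds, and the thresholds for pointwise lag-uniform convergence are also left open.
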